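\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CHc}{\mathcal{CH}_c(\X,\Y)}
\newcommand{\TM}{\mathit{TM}}
\DeclareMathOperator{\supp}{supp}

\title{A Direct Proof That the Zero-Error Capacity of\\ Noisy Channels Is Not Banach-Mazur Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-error capacity measures how fast one can communicate over a noisy channel when no decoding error is tolerated. Boche and Deppe proved that, for fixed finite input and output alphabets with at least two letters each, it is not a Banach-Mazur computable function of the channel. We give a direct diagonal proof for all such alphabets. We write down one computable sequence of channels such that the $n$-th Turing machine fails to estimate the capacity of the $n$-th channel with an error below half a bit. The proof uses only the definitions and the simulation of Turing machines. It needs no auxiliary lemma, no undecidability theorem and no continuity theorem. We also give a short proof of their equivalence between semi-decidability questions for channels, graphs and 0-1 arbitrarily varying channels, with the alphabets taken as part of the input.
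\end{abstract}

\section{Introduction}

Zero-error information theory began in 1956, when Shannon \cite{S56} asked at which rates a discrete memoryless channel (DMC) $W$ can be used with no risk of a decoding error. He showed that the supremum $C_0(W)$ of these rates is determined by the confusability graph of $W$. Ahlswede \cite{A70} later expressed $C_0(W)$ as the maximal-error capacity of a 0-1 arbitrarily varying channel (AVC). A survey of the subject is given in \cite{KO98}. In applications such as remote state estimation \cite{BBD21}, a channel is specified by its transition probabilities, and one would like an algorithm that evaluates $C_0$ from them.

Boche and Deppe \cite[Theorem~22]{BD} proved that no such algorithm exists, even in the weak sense of Banach and Mazur, as soon as both alphabets have at least two letters. This paper gives a simpler proof of their theorem.

We know of two earlier routes to results of this kind. The first is a reduction from the halting problem. Boche and Deppe study sign tests for computable reals \cite[Lemma~20]{BD}. They then encode a recursively enumerable, non-recursive set in the limit of a double sequence, which shows that a step function is not Banach-Mazur computable \cite[Lemma~21]{BD}. Finally, they transfer this to binary symmetric channels. The encoding is a standard one in computable analysis \cite[Chapter~0]{PR}, and it has also been applied to finite state channels \cite{GBSP}. The second route is to exhibit a discontinuity and invoke Mazur's theorem that Banach-Mazur computable functions are continuous \cite{M63,AB14}. Boche, Cai and Cai \cite{BCC} argue in this way for classical-quantum channels with a jammer. This route also works for $C_0$, but it leaves the whole computability argument inside the cited theorem.

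The proof given here uses neither a reduction nor Mazur's theorem. Its idea is to let the noise depend on the answer of the machine that tries to compute the capacity:
\begin{quote}
The $n$-th channel is noiseless, unless the $n$-th Turing machine announces, after $t$ steps, that its capacity is at least $\frac12$. In that case the channel has noise $2^{-t}$, and its capacity is $0$.
\end{quote}
This sequence is computable, because a late announcement changes the channel very little. No machine estimates the capacity of its own channel with an error below $\frac12$, and this proves the theorem.

Both ingredients are classical. The weight $2^{-t}$ for a computation of length $t$ is taken from \cite{BD,PR}, and the diagonal method is that of Cantor and Turing \cite{T36}. The simplification lies in applying the diagonal method to the capacity estimates themselves. The non-recursive set, the sign tests, the effective limit and the step function are then not needed, and all alphabets are covered at once.

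Section~\ref{basic} fixes the terminology. Section~\ref{results} contains the proof and derives further negative results of \cite{BD} from the same sequence of channels. Section~\ref{AVC}, which the main proof does not use, treats graphs and 0-1 AVCs. Section~\ref{conclusions} discusses the scope of the argument.

\section{Basic Definitions and Results}\label{basic}

Let $\NN=\{1,2,\dots\}$. We fix a standard list $\TM_1,\TM_2,\dots$ of all Turing machines, and we read every output as a rational number under a fixed effective encoding. Given $n$ and $m$, one can simulate the first $m$ steps of $\TM_n$ on any input \cite{T36}.

\begin{Definition}\label{seq}
A sequence $(x_n)_{n\in\NN}$ of real numbers is computable if some Turing machine returns, for every input $(n,m)\in\NN^2$, a rational number $r_{n,m}$ with $|x_n-r_{n,m}|<2^{-m}$.
\end{Definition}

In \cite[Definition~4]{BD} a recursive modulus of convergence $\kappa$ is allowed. Replacing $r_{n,m}$ by $r_{n,\kappa(n,m)}$ shows that the two definitions agree.

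A channel with finite input alphabet $\X$ and finite output alphabet $\Y$ is a stochastic matrix $W(y|x)$. A \emph{description} of $W$ is a program that, on input $m$, returns rational approximations to all entries with error below $2^{-m}$. The channels that have a description form the set $\CHc$. A sequence $(W_n)$ of channels is \emph{computable} if $(W_n(y|x))_{n\in\NN}$ is computable for all $x$ and $y$.

\begin{Definition}
A function $F:\CHc\to\RR$ is Banach-Mazur computable if $(F(W_n))$ is computable for every computable sequence $(W_n)$. It is Borel-Turing computable if some Turing machine, given $m$ and any description of $W$, returns a rational approximation to $F(W)$ with error below $2^{-m}$.
\end{Definition}

For a computable sequence, a description of $W_n$ can be produced from $n$. Borel-Turing computability therefore implies Banach-Mazur computability. A set of channels is \emph{semi-decidable} if some Turing machine, given any description of $W$, stops exactly when $W$ lies in the set. For sets of finite objects, the machine receives the object itself.

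\begin{Definition}
Put $W^k(y^k|x^k)=\prod_{j=1}^kW(y_j|x_j)$. Two words in $\X^k$ are confusable if some output word has positive probability under both. Let $M(W,k)$ be the largest number of pairwise non-confusable words in $\X^k$. The zero-error capacity of $W$ is
\[
C_0(W)=\liminf_{k\to\infty}\frac1k\log_2M(W,k).
\]
\end{Definition}

The rest of this section is needed only in Section~\ref{AVC}. A \emph{0-1 AVC} is a non-empty finite family $\W$ of maps $s:\X\to\Y$, called states. At each channel use an arbitrary state $s$ is in force, and the input $x$ produces the output $s(x)$. Its capacity $C_{\max}(\W)$ is the supremum of the rates achieved by deterministic codes whose error probability, maximized over messages and state sequences, tends to $0$.

\begin{Theorem}[Ahlswede \cite{A70}]\label{ahlswede}
Let $\W$ be a 0-1 AVC, and let $W$ be a channel such that $W(y|x)>0$ exactly when $s(x)=y$ for some state $s$. Then $C_{\max}(\W)=C_0(W)$.
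\end{Theorem}

The \emph{confusability graph} $G_W$ has vertex set $\X$, and its edges are the pairs of distinct confusable letters. The Shannon capacity of a finite non-empty simple graph $G$ is $\Theta(G)=\lim_k\alpha(G^{\boxtimes k})^{1/k}$, where $\alpha$ is the independence number and $\boxtimes$ is the strong product.

\begin{Theorem}[Shannon \cite{S56}]\label{shannon}
Every channel $W$ satisfies $C_0(W)=\log_2\Theta(G_W)$.
\end{Theorem}

\section{Algorithmic Non-Computability of the Zero-Error Capacity}\label{results}

We now prove the theorem of Boche and Deppe from the definitions.

\begin{Theorem}[{\cite[Theorem~22]{BD}}]\label{main}
If the finite alphabets $\X$ and $\Y$ have at least two letters each, then $C_0:\CHc\to\RR$ is not Banach-Mazur computable, and hence not Borel-Turing computable.
\end{Theorem}

\begin{proof}
Number the letters of each alphabet $1,2,\dots$, and put $D=\min\{|\X|,|\Y|\}$. For $0\le\varepsilon\le1$, let $Z_\varepsilon$ be the channel that, on input $x$, outputs $1$ with probability $\varepsilon$ and otherwise outputs $\min\{x,D\}$. If $\varepsilon>0$, every input word can produce $1\cdots1$, so $M(Z_\varepsilon,k)=1$. The channel $Z_0$ is deterministic with $D^k$ possible output words, so $M(Z_0,k)=D^k$. Thus
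\begin{equation}\label{jump}
C_0(Z_\varepsilon)=0\quad\text{for }\varepsilon>0,\qquad C_0(Z_0)=\log_2D\ge1.
\end{equation}
Define
\begin{equation}\label{diag}
W_n=\begin{cases}
Z_{2^{-t}}&\text{if $\TM_n$ on input $n$ stops at step $t$ with an output $\ge\frac12$,}\\
Z_0&\text{otherwise.}
\end{cases}
\end{equation}

The sequence $(W_n)$ is computable. Given $(n,m)$, simulate $\TM_n$ on input $n$ for $m$ steps. If it has stopped, we know $W_n$ exactly and return it. If not, we return $Z_0$, whose entries differ from those of $W_n$ by less than $2^{-m}$.

The sequence $(C_0(W_n))$ is not computable. If $\TM_n$ on input $n$ returns a number $\ge\frac12$, then $C_0(W_n)=0$. If it returns a number $<\frac12$, then $C_0(W_n)\ge1$. So no Turing machine approximates $C_0(W_n)$ with error below $\frac12$ for every input $n$, as Definition~\ref{seq} requires for $m=1$.
\end{proof}

\begin{Remark}
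Some argument as strong as the diagonal step is unavoidable. For binary alphabets, $C_0(W)$ equals $0$ if $\sum_yW(y|1)W(y|2)>0$, and equals $1$ otherwise. For any computable sequence $(V_n)$ of such channels, the set $\{n:C_0(V_n)=0\}$ is therefore recursively enumerable. If it is recursive, then $(C_0(V_n))$ is computable. Hence Theorem~\ref{main} itself implies that a recursively enumerable, non-recursive set exists.
\end{Remark}

The same sequence gives Theorems~24, 25 and~26 of \cite{BD}, which are parts (i)--(iii) below. Part (iv) determines how badly approximation fails.

\begin{Corollary}\label{cor}
Let $\X,\Y$ be finite alphabets with $D=\min\{|\X|,|\Y|\}\ge2$.
\begin{enumerate}
\item[(i)] For $0\le\lambda<\log_2D$, the set $\{W\in\CHc:C_0(W)>\lambda\}$ is not semi-decidable.
\item[(ii)] For no $k\in\NN$ is $M(\cdot,k)$ Banach-Mazur computable on $\CHc$.
\item[(iii)] There are no functions $F_N\le C_0$ on $\CHc$ that converge pointwise to $C_0$ and for which $(N,W)\mapsto F_N(W)$ is computable, even in the sense of Banach and Mazur.
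\item[(iv)] No Turing machine, given any description of any $W\in\CHc$, returns a rational $q$ with $|q-C_0(W)|<\frac12\log_2D$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Let $(W_n)$ be the sequence \eqref{diag}. We claim that
\begin{equation}\label{P}
P=\{n\in\NN:C_0(W_n)>0\}\quad\text{is not semi-decidable.}
\end{equation}
A machine that stops exactly on $P$ can be made to output $1$ whenever it stops. Let $\TM_n$ be the resulting machine. By \eqref{jump} and \eqref{diag}, it stops on input $n$ exactly when $n\notin P$, a contradiction.

If one of the four assertions failed, we could semi-decide $P$ as follows.

(i) Run the given machine on a description of $W_n$. By \eqref{jump}, it stops exactly when $n\in P$.

(ii) An approximation with error below $\frac12$ determines the integer $M(W_n,k)$, which exceeds $1$ exactly when $n\in P$.

(iii) From $(N,n,m)$ we can compute a rational $r$ with $|r-F_N(W_n)|<2^{-m}$. Given $n$, search for $N$ and $m$ with $r>2^{-m}$. The search ends exactly when some $F_N(W_n)$ is positive, that is, when $n\in P$.

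(iv) The number $q$ returned for $W_n$ exceeds $\frac12\log_2D$ exactly when $n\in P$. This is the condition $4^q>D$, which can be tested in integer arithmetic.
\end{proof}

The constant in (iv) is sharp. Since $0\le C_0\le\log_2D$, any larger error bound is met by always returning the same rational number close to $\frac12\log_2D$.

\section{Semi-Decidability for $\Theta$ and 0-1 AVCs}\label{AVC}

Boche and Deppe observed that the characterizations of Shannon and Ahlswede are not effective. This also follows from \eqref{P}.

\begin{Corollary}
Let $\X,\Y$ be finite alphabets with at least two letters each. No Turing machine transforms every description of every $W\in\CHc$ into a graph $G$ with $\log_2\Theta(G)=C_0(W)$. The same holds for 0-1 AVCs $\W$ with $C_{\max}(\W)=C_0(W)$.
\end{Corollary}

\begin{proof}
Strong powers of a complete graph are complete, while two non-adjacent vertices give $\alpha(G^{\boxtimes k})\ge2^k$. So $\Theta(G)>1$ exactly when $G$ is not complete. By Theorems~\ref{ahlswede} and~\ref{shannon}, $C_{\max}(\W)>0$ exactly when two inputs have no possible output in common. Both conditions are decidable, so either transformation, applied to $W_n$, would decide $P$.
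\end{proof}

We turn to the equivalence in \cite[Theorem~27]{BD}. We state it with the alphabets as part of the input, and Remark~\ref{uniform} explains why.

\begin{Theorem}\label{equiv}
Fix $\lambda>0$, and let the finite alphabets, of size at least two, be part of the input. If one of the following sets is semi-decidable, then all three are:
\begin{enumerate}
\item[A.] the computable channels $W$ with $C_0(W)<\lambda$;
\item[B.] the graphs $G$ with $\Theta(G)<2^\lambda$;
\item[C.] the 0-1 AVCs $\W$ with $C_{\max}(\W)<\lambda$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Call $R\subseteq\X\times\Y$ a \emph{pattern} if every set $R(x)=\{y:(x,y)\in R\}$ is non-empty. Let $U_R$ be the channel whose output on input $x$ is uniform on $R(x)$. Let $S$ be the set of patterns, given with their alphabets, for which $C_0(U_R)<\lambda$. We show that each of A, B and C is semi-decidable exactly when $S$ is.

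A machine for A gives one for $S$, since $U_R$ can be computed from $R$. For the converse, note that $C_0(W)$ depends only on the pattern $\supp W=\{(x,y):W(y|x)>0\}$, and cannot increase when this pattern grows. Hence
\begin{equation}\label{pattern}
C_0(W)<\lambda\iff R\subseteq\supp W\text{ for some pattern $R\in S$ on $\X\times\Y$}.
\end{equation}
An entry of $W$ is positive exactly when, for some $m$, its $m$-th approximation exceeds $2^{-m}$. So a machine for $S$ lets us semi-decide the right side of \eqref{pattern}, by treating the finitely many patterns in parallel.

For B and C it suffices to give computable translations in both directions that preserve the capacity. A pattern $R$ gives the graph $G_{U_R}$. A graph $G$ with vertex set $\X$ and edge set $E$ gives the pattern with $\Y=\X\sqcup E$ in which $R(x)$ consists of $x$ and the edges at $x$, so that $G_{U_R}=G$. (The one-vertex graph is accepted outright.) A 0-1 AVC gives the pattern of all pairs $(x,s(x))$. A pattern $R$ gives the AVC of all maps $s$ with $s(x)\in R(x)$ for every $x$, whose pattern is again $R$. By Theorems~\ref{ahlswede} and~\ref{shannon}, the numbers $C_0(U_R)$, $\log_2\Theta(G)$ and $C_{\max}(\W)$ agree under these translations.
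\end{proof}

The translations are those of \cite{S56,A70,BD}. Formula \eqref{pattern} replaces the growing sequences of graphs and AVCs built in \cite{BD}. Sorting channels by their zero entries also underlies the computation of $C_0$ on Blum-Shub-Smale machines in \cite{BBDF}.

\begin{Remark}\label{uniform}
In \cite{BD}, conditions A and C are worded for each pair of alphabets separately. The reduction from graphs given there needs one machine for all alphabets, as in Theorem~\ref{equiv}. The distinction matters. For fixed $\X$, $\Y$ and $\lambda$, the relevant part of $S$ is a finite table that can be built into a machine. The sets A and C are then semi-decidable unconditionally, by the proof above.
\end{Remark}

\section{Conclusion and Discussion}\label{conclusions}

The proof of Theorem~\ref{main} uses one fact about communication, the jump \eqref{jump}, and one fact about computation, that Turing machines can be listed and simulated. It applies unchanged to any function of the channel that vanishes at $Z_\varepsilon$ for $\varepsilon>0$ and is at least $1$ at $Z_0$. An example is the zero-error capacity with feedback, whose computability is studied in \cite{BD21}: for $\varepsilon>0$ the output word $1\cdots1$ remains possible under every feedback strategy.

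As in \cite{BD}, the theorem concerns channels given by approximations to their transition probabilities. Each $W_n$ has rational entries, but the exact fractions cannot be computed from $n$. The result thus differs in kind from uncomputability theorems for exactly specified inputs, such as that of Elkouss and P\'erez-Garc\'ia \cite{EP} for channels with memory. In particular, it does not decide whether $\Theta(G)$ can be computed from the graph $G$, or whether the sets in Theorem~\ref{equiv} are semi-decidable.

\begin{thebibliography}{99}

\bibitem{A70} R. Ahlswede, A note on the existence of the weak capacity for channels with arbitrarily varying channel probability functions and its relation to Shannon's zero error capacity, \emph{Ann. Math. Statist.} 41 (1970), 1027--1033.

\bibitem{AB14} J. Avigad and V. Brattka, Computability and analysis: the legacy of Alan Turing, in \emph{Turing's Legacy}, Cambridge University Press, 2014. arXiv:1206.3431.

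\bibitem{BBD21} H. Boche, Y. B\"ock and C. Deppe, On the semi-decidability of remote state estimation and stabilization via noisy communication channels, arXiv:2103.14477, 2021.

\bibitem{BBDF} H. Boche, Y. N. B\"ock, C. Deppe and F. H. P. Fitzek, Neuromorphic twins for networked control and decision-making, arXiv:2211.00755, 2022.

\bibitem{BCC} H. Boche, M. Cai and N. Cai, Message transmission over classical quantum channels with a jammer with side information: correlation as resource, common randomness generation, arXiv:1902.01764, 2019.

\bibitem{BD} H. Boche and C. Deppe, Computability of the zero-error capacity of noisy channels, arXiv:2010.06873, 2020. Conference version in \emph{IEEE Information Theory Workshop}, 2021. Statement numbers refer to the arXiv version.

\bibitem{BD21} H. Boche and C. Deppe, Computability of the channel reliability function and related bounds, arXiv:2101.09754, 2021.

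\bibitem{EP} D. Elkouss and D. P\'erez-Garc\'ia, Memory effects can make the transmission capability of a communication channel uncomputable, \emph{Nature Commun.} 9 (2018), 1149. arXiv:1601.06101.

\bibitem{GBSP} A. Grigorescu, H. Boche, R. F. Schaefer and H. V. Poor, Capacity of finite state channels with feedback: algorithmic and optimization theoretic properties, arXiv:2201.11639, 2022.

\bibitem{KO98} J. K\"orner and A. Orlitsky, Zero-error information theory, \emph{IEEE Trans. Inform. Theory} 44 (1998), 2207--2229.

\bibitem{M63} S. Mazur, \emph{Computable Analysis}, Rozprawy Matematyczne 33, Warsaw, 1963.

\bibitem{PR} M. B. Pour-El and J. I. Richards, \emph{Computability in Analysis and Physics}, Springer, 1989.

\bibitem{S56} C. E. Shannon, The zero error capacity of a noisy channel, \emph{IRE Trans. Inform. Theory} 2 (1956), no.~3, 8--19.

\bibitem{T36} A. M. Turing, On computable numbers, with an application to the Entscheidungsproblem, \emph{Proc. London Math. Soc.} (2) 42 (1936), 230--265.

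\end{thebibliography}

\end{document}
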